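\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}

\newtheorem{remark}{Remark}
\newtheorem{result}{Main Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\REG}{\mathcal{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Sb}{\bar{\mathsf{S}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\SPAN}{span}
\DeclareMathOperator{\OSC}{osc}
\DeclareMathOperator{\VAR}{Var}
\DeclareMathOperator*{\AVG}{avg}

\begin{document}
\title{On learning the Whittle index policy with regret\\ that is optimal in the number of arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheduling problems with unknown dynamics are often modeled as restless bandits, and a learning algorithm for them is useful only if its regret grows slowly with the number of arms. For $n$ arms of bounded size, $m$ of which are activated at each time, Akbarzadeh and Mahajan bounded the Bayesian regret of Thompson sampling against the Whittle index policy by $\tO(\tau n^2\sqrt T)$. Here $T$ is the horizon and $1-1/\tau$ bounds the ergodicity coefficient of that policy. Under the same assumptions, we show that Thompson sampling with a fixed episode schedule has regret $\tO\bigl(\sqrt{(\min\{m,n-m\}+\tau)\,nT}+n\bigr)$. We also prove a lower bound, valid for every algorithm, that matches this in $n$, $m$, $\tau$ and $T$ up to logarithmic factors. For fixed $\tau$, the optimal regret is therefore of order $\sqrt{m(n-m)T}$. When the ergodicity assumption is replaced by a Lipschitz assumption, we obtain regret $\tO(n\sqrt T)$, where the earlier bound was $\tO(n^{1.5}\sqrt T)$ under both assumptions together.
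\end{abstract}

\section{Introduction}
In link scheduling, spectrum access and machine maintenance, a scarce resource is shared among many processes that keep evolving whether or not they are served. Restless bandits (RBs) are the standard model for such problems. Solving an RB exactly is intractable~\cite{PT}, and the usual substitute is the Whittle index policy~\cite{Whittle}. The indices depend on the transition probabilities. When these are unknown they must be learned, and the cost of learning is measured by the regret.

Akbarzadeh and Mahajan~\cite{AM} studied this cost for general fully observed RBs under the average reward criterion. Their algorithm, \texttt{RB-TSDE}, adapts Thompson sampling with dynamic episodes~\cite{Ouyang}. With $n$ arms and $m$ activations per step, they bound its Bayesian regret against the Whittle index policy by $\tO(n^2\sqrt T)$, or by $\tO(mn\sqrt T)$ if passive arms earn nothing. An additional Lipschitz assumption gives $\tO(n^{1.5}\sqrt T)$. To our knowledge these are still the best bounds for this problem.

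Related results use other models or benchmarks. Jung, Abeille and Tewari~\cite{JAT} analyze Thompson sampling against a general policy map for partially observed arms. For discounted \emph{rested} bandits with one activation, Gast, Gaujal and Khun~\cite{GGK} prove upper and lower bounds that grow as $\sqrt n$. Xiong, Wang and Li~\cite{XWL} compete with a different index policy, and Wang et al.~\cite{WXTT} treat an episodic discounted problem. Wu et al.~\cite{WZWX} give sample complexity bounds under a generative model, in which the statistical error in the total reward again grows as $n^2$. Algorithms for factored Markov decision processes (MDPs)~\cite{XT,TJM,TQS} compete with the optimal policy, but they need a planner for the joint model.

In this paper we determine how the regret in the setting of~\cite{AM} depends on the number of arms, the number of activations and the ergodicity coefficient. Table~\ref{tab} gives the comparison. For a fixed ergodicity coefficient, $n^2\sqrt T$ improves to $n\sqrt T$ for every $m$, and to $\sqrt{nT}$ when $m$ or $n-m$ is bounded.

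\begin{table}[h]
\centering
\caption{Leading terms of the regret for $n$ arms with $\mathsf S$ states each, without logarithms}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Assumptions & Regret\\
\midrule
\cite[Theorem 1]{AM} & 1--3 & $\alpha\tau n\mathsf S\sqrt T$\\
\cite[Theorem 2]{AM} & 1--4 & $\max\{\tau,b\}(\alpha\sqrt{n\mathsf S}+n\mathsf S)\sqrt T$\\
Theorem~\ref{thm:main} & 1--3 & $\sqrt{(\bar m+\tau)\,n\Gamma\mathsf ST}$\\
Theorem~\ref{thm:lip} & 1, 2, 4 & $bn\sqrt{\Gamma\mathsf ST}$\\
Theorem~\ref{thm:lower} (lower bound, $\Gamma=2$) & 1--3 & $\sqrt{(\bar m+\tau)\,n\mathsf ST}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Here $\bar m=\min\{m,n-m\}$ and $\Gamma\le\mathsf S$; $\alpha\in\{m,n\}$ depends on the reward model, and $b$ is a Lipschitz constant.}
\end{table}

The improvement rests on two ideas. First, changing the state of one arm changes the action of an index policy on at most one other arm. Together with the ergodicity assumption, this splits the value function into a known additive part, a part with standard deviation $\tO(\sqrt{\bar m})$, and a part with small drift. Second, the estimation errors in the additive part involve all $n$ arms, but under posterior sampling most of them cancel in expectation.

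The remaining tools are known. Comparing means through the Hellinger distance and the variance, combined with maximum likelihood estimation, follows~\cite{WKS,WZLS}. Bounding a sum of variances by telescoping is the total variance argument of~\cite{AOM}, used for factored MDPs in~\cite{TQS}. The lower bound uses the change of measure of~\cite{ACFS} and the two-state construction of~\cite{JOA}; see also~\cite{GGK}. Lipschitz continuity of the value function of a \emph{relaxed} RB problem is shown in~\cite{NG}, whereas we need the value function of the index policy itself.

Sec.~\ref{sec:model} states the problem, and Sec.~\ref{sec:alg} gives the algorithm and the theorems. Sec.~\ref{sec:analysis} proves the upper bounds, with three estimates deferred to the Appendix. Sec.~\ref{sec:examples} proves the lower bound. Sec.~\ref{sec:discussion} discusses the assumptions, and Sec.~\ref{sec:conclusion} concludes.

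\paragraph*{Notation}
Superscripts index arms, subscripts index time, and bold letters refer to all arms jointly. We write $u\lesssim v$ if $u$ is at most an absolute constant times $v$, and $u\vee v=\max\{u,v\}$. For distributions $p,q$ and a function $f$ on a finite set, let $pf=\sum_yp(y)f(y)$, $\SPAN(f)=\max f-\min f$, $\TV(p,q)=\frac12\|p-q\|_1$ and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Recall that
\[
\TV\le h,\qquad h^2\le2\TV\le 2,\qquad |pf-qf|\le\SPAN(f)\,\TV(p,q).
\]
For $f$ on a product space, $\OSC(f)$ is the largest change in $f$ caused by changing one coordinate, and $\sigma(f)$ is the largest standard deviation of $f$ under a product distribution. Both are seminorms. If $p=\bigotimes_ip^i$ and $q=\bigotimes_iq^i$, then
\begin{equation}\label{eq:prod}
h^2(p,q)\le\sum_ih^2(p^i,q^i),\qquad |pf-qf|\le\OSC(f)\sum_i\TV(p^i,q^i).
\end{equation}
The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} states that if $\bs S$ has independent coordinates and $\bs S^{(i)}$ is $\bs S$ with coordinate $i$ independently resampled, then $\VAR f(\bs S)\le\frac12\sum_i\EXP\bigl[(f(\bs S)-f(\bs S^{(i)}))^2\bigr]$.

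\section{Model, Problem Formulation and Results}\label{sec:model}

\subsection{Restless bandits}
We use the model of~\cite{AM}. Arm $i\in\{1,\dots,n\}$ has a finite state space $\mathcal S^i$, actions $0$ (passive) and $1$ (active), a transition kernel, and a known reward $r^i(s,a)\in[0,1]$. For rewards in $[0,R_{\max}]$, all bounds scale by $R_{\max}$. Let $\Sb=\sum_i|\mathcal S^i|$.

At time $t$ the learner observes the joint state $\bs S_t$ and chooses an action $\bs A_t$ with exactly $m$ active arms, where $1\le m<n$. It earns $\bs r(\bs S_t,\bs A_t)=\sum_ir^i(S^i_t,A^i_t)$, and the arms move independently. \emph{Model~A} allows arbitrary rewards, and \emph{Model~B} is the special case $r^i(\cdot,0)=0$. We put $\alpha=n$ in Model~A and $\alpha=m$ in Model~B, so that $0\le\bs r\le\alpha$. Let $\bar m=\min\{m,n-m\}$.

A triple $x=(i,s,a)$ is called a \emph{row}, so there are $2\Sb$ rows. At time $t$, arm $i$ visits the row $X^i_t=(i,S^i_t,A^i_t)$. A tuple $\bs x=(x^1,\dots,x^n)$ with one row per arm is \emph{feasible} if exactly $m$ of its actions are active.

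\subsection{Whittle index policy}
Consider arm $i$ alone, with reward $r^i(s,a)-\lambda a$. The arm is \emph{indexable} if the set of states in which its average reward optimality equation selects the passive action grows with $\lambda$. The index $w^i(s)$ is then the smallest $\lambda$ at which $s$ belongs to this set. The Whittle index policy activates the $m$ arms whose current states have the largest indices. We break ties by arm label.

It is therefore a \emph{priority policy}: it ranks the pairs $(i,s)$ in a fixed order and activates the $m$ arms whose current pairs rank highest. Our upper bounds use no other property of the indices.

\subsection{The learning problem}
The kernel of arm $i$ depends on an unknown parameter $\theta^i_\star\in\Theta^i$. For $\theta\in\Theta=\prod_i\Theta^i$, let $P_\theta(x)$ be the law of the next state from row $x$, and let $\bs P_\theta(\bs x)=\bigotimes_iP_\theta(x^i)$. Let $\bs\mu_\theta$ be the Whittle index policy of model $\theta$, and let $J_\theta$ be its average reward in that model. All functions of $\theta$ are taken to be measurable. The parameter $\theta_\star$ is drawn from a known prior, independently of $\bs S_1$, and the Bayesian regret is
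\[
\REG(T)=\EXP\Bigl[TJ_{\theta_\star}-\sum_{t=1}^T\bs r(\bs S_t,\bs A_t)\Bigr].
\]

\subsection{The main results}
\begin{result}
Suppose the arms have bounded size, and the assumptions of \cite[Theorem 1]{AM} hold with ergodicity coefficient at most $1-1/\tau$, where $\tau\ge3$. For $T\ge\tau\Sb$, the best regret that can be guaranteed over all such models and priors is
\[
\tilde\Theta\bigl(\sqrt{(\bar m+\tau)\,nT}\bigr).
\]
It is attained by Thompson sampling with a fixed episode schedule.
\end{result}
Theorems~\ref{thm:main} and~\ref{thm:lower} give the precise statements, including the dependence on the size of the arms.

\section{Learning Algorithm for RB}\label{sec:alg}

\subsection{Assumptions on the unknown parameters}
Let $\bs x_\theta(\bs s)$ be the tuple of rows that $\bs\mu_\theta$ visits in state $\bs s$. Write $\bs r_\theta(\bs s)=\bs r(\bs s,\bs\mu_\theta(\bs s))$ and $[\bs P_\theta f](\bs s)=\bs P_\theta(\bs x_\theta(\bs s))f$. The following are Assumptions 1--3 of~\cite{AM}. Each is imposed for all $\theta\in\Theta$.

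\begin{assumption}\label{as:index}
Every arm is indexable.
\end{assumption}
\begin{assumption}\label{as:bellman}
$J_\theta$ is the same for all initial states, and some function $\bs V_\theta$ satisfies
\begin{equation}\label{eq:bellman}
J_\theta+\bs V_\theta=\bs r_\theta+\bs P_\theta\bs V_\theta.
\end{equation}
\end{assumption}
\begin{assumption}\label{as:erg}
The ergodicity coefficient $\max_{\bs s,\tilde{\bs s}}\TV\bigl(\bs P_\theta(\bs x_\theta(\bs s)),\bs P_\theta(\bs x_\theta(\tilde{\bs s}))\bigr)$ is at most $\lambda^*<1$.
\end{assumption}

We put $\tau=1/(1-\lambda^*)$. Let $\Gamma$ be the smallest integer such that, for each row $x$, the set $\{P_\theta(x):\theta\in\Theta\}$ lies in the convex hull of $\Gamma$ distributions. This imposes no restriction, since point masses give $\Gamma\le\max_i|\mathcal S^i|$.

\subsection{Priors and posterior updates}
The parameters $\theta^i_\star$ are independent, with arbitrary priors $\phi^i_1$. The posterior is then a product, with factors
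\begin{equation}\label{eq:bayes}
\phi^i_{t+1}(d\theta^i)\propto P_\theta(X^i_t)(S^i_{t+1})\,\phi^i_t(d\theta^i).
\end{equation}

\subsection{\texttt{RB-TSSE} algorithm}
Algorithm~\ref{alg} is Thompson sampling with \emph{scheduled} episodes. It differs from \texttt{RB-TSDE} only in that episode $k$ has the predetermined length $\lceil ck\rceil$. Sampling and index computation are still done separately for each arm.

\begin{algorithm}[h]
\caption{\texttt{RB-TSSE} with parameter $c>0$}\label{alg}
\begin{algorithmic}[1]
\STATE $t_1\leftarrow1$.
\FOR{$k=1,2,\dots$}
\STATE For each arm $i$, draw $\theta^i_k\sim\phi^i_{t_k}$ and compute its Whittle indices.
\STATE $t_{k+1}\leftarrow t_k+\lceil ck\rceil$.
\STATE For $t_k\le t<t_{k+1}$, play $\bs A_t=\bs\mu_{\theta_k}(\bs S_t)$, observe $\bs S_{t+1}$ and apply~\eqref{eq:bayes}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret bounds}
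The logarithmic factors in our bounds are
\[
\Lambda=\log(\Sb T),\qquad \ell=1+\log\tau,\qquad j_0=\lceil\log_2\log_2(2n)\rceil,\qquad\kappa=\ell j_0.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:index}--\ref{as:erg}, for both reward models, every prior and every $T\ge1$, \texttt{RB-TSSE} with $c=(\bar m+\tau)/\Sb$ satisfies
\[
\REG(T)\lesssim\kappa\Lambda\Bigl(\sqrt{(\bar m+\tau)\,\Gamma\Sb\,T}+\Gamma\Sb\Lambda\Bigr).
\]
\end{theorem}

The second bound does not need Assumption~\ref{as:erg}.
\begin{assumption}\label{as:lip}
$\OSC(\bs V_\theta)\le b$ for all $\theta\in\Theta$.
\end{assumption}
Assumption~4 of~\cite{AM} implies this one, with $b$ equal to the Lipschitz constant times the largest diameter of an arm's state space.

\begin{theorem}\label{thm:lip}
Under Assumptions~\ref{as:index}, \ref{as:bellman} and~\ref{as:lip}, \texttt{RB-TSSE} with $c=n/\Sb$ satisfies
\[
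\REG(T)\lesssim b\bigl(\Lambda\sqrt{n\Gamma\Sb T}+\Sb\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le m<n$, let $\mathsf S\ge2$ be even, let $\tau\ge3$ and let $T\ge\tau n\mathsf S$. There are an RB with $n$ arms of $\mathsf S$ states each and a product prior, satisfying Assumptions~\ref{as:index}--\ref{as:erg} with $\lambda^*=1-1/\tau$ and $\Gamma=2$, on which every learning algorithm has
\[
\REG(T)\ge2^{-13}\sqrt{(\bar m+\tau)\,n\mathsf S\,T}.
\]
\end{theorem}
Theorems~\ref{thm:main} and~\ref{thm:lip} are proved in Sec.~\ref{sec:final}, and Theorem~\ref{thm:lower} in Sec.~\ref{sec:examples}.

\begin{remark}
The bound in \cite[Theorem 1]{AM} is $40\alpha\tau\Sb\sqrt{T\log T}$. For arms of equal size, the leading term of Theorem~\ref{thm:main} is smaller by a factor of at least $\alpha\tau\sqrt{n/(\bar m+\tau)}$, apart from logarithms. Our logarithmic factor $\kappa\Lambda$ is larger than $\sqrt{\log T}$. Up to logarithms, our additive term matters only for $T<\Gamma\Sb$, where the bound of~\cite{AM} exceeds the trivial bound $\alpha T$.
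\end{remark}

\begin{remark}
The schedule in Theorem~\ref{thm:main} uses $\tau$, which is determined by the known set $\Theta$. One may instead take $c=\bar m/\Sb$. By~\eqref{eq:KL} and~\eqref{eq:total} below, this adds a term of order $\kappa\tau\sqrt{\Sb T/\bar m}$, so the rate in $n$, $m$ and $T$ is unchanged.
\end{remark}

\section{Regret Analysis}\label{sec:analysis}

\subsection{Bounds on the differential value function}
In this subsection we fix $\theta$ and omit it from the notation.

\begin{lemma}\label{lem:swap}
Suppose $\bs s$ and $\tilde{\bs s}$ differ only in coordinate $i$. Then $\bs x(\bs s)$ and $\bs x(\tilde{\bs s})$ differ in at most two coordinates. If arm $i$ gets the same action in both states, they differ only in coordinate $i$. In particular, $\OSC(\bs r)\le2$.
\end{lemma}
\begin{proof}
The other arms are ranked in the same order in both states. The top $m-1$ of them are active if arm $i$ is active, and the top $m$ otherwise.
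\end{proof}

\begin{lemma}\label{lem:overlap}
Let $\rho_i=\max_{s,\tilde s}h\bigl(P(i,s,0),P(i,\tilde s,0)\bigr)$. Under Assumption~\ref{as:erg}:
\begin{enumerate}
\item $\sum_ih^2\bigl(P(x^i(\bs s)),P(x^i(\tilde{\bs s}))\bigr)\le2\ell$ for all $\bs s,\tilde{\bs s}$;
\item $\sum_i\rho_i^2\le2m+2\ell$;
\item $\sum_ih^2\bigl(P(x^i),P(\tilde x^i)\bigr)\le6m+2\ell$ for all feasible $\bs x,\tilde{\bs x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $p,q$ be the two joint laws of the next state, and let $h_i$ be the distance between their $i$th factors. Then
\[
\frac1\tau\le\sum_{\bs y}\min\{p(\bs y),q(\bs y)\}\le\sum_{\bs y}\sqrt{p(\bs y)q(\bs y)}=\prod_i\Bigl(1-\frac{h_i^2}2\Bigr)\le\exp\Bigl(-\frac12\sum_ih_i^2\Bigr).
\]

2) Put every arm in its highest ranked state, and let $\mathcal M$ be the set of arms that are then active. While the arms in $\mathcal M$ stay in these states, all other arms are passive whatever their states. Choose $\bs s,\tilde{\bs s}$ of this form so that $(s^i,\tilde s^i)$ attains $\rho_i$ for each $i\notin\mathcal M$. Part~1 gives $\sum_{i\notin\mathcal M}\rho_i^2\le2\ell$. Each of the $m$ remaining terms is at most $2$.

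3) At most $2m$ arms are active in $\bs x$ or $\tilde{\bs x}$, and each contributes at most $2$. Any other arm $i$ contributes at most $\rho_i^2$.
\end{proof}

Let $\bs Z(\bs s)=\sum_ir^i(s^i,0)$. This function does not depend on $\theta$. The next lemma is the main structural result.

\begin{lemma}\label{lem:split}
Under Assumptions~\ref{as:index}--\ref{as:erg}, we can write $\bs V=\bs Z+\bs U+\bs W$, where
\[
\OSC(\bs U)\le8\kappa,\qquad\sigma(\bs U)\le8\kappa\sqrt{5m+\ell},\qquad\|\bs P\bs W-\bs W\|_\infty\le16\ell,\qquad\SPAN(\bs W)\le16\ell\tau.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: coupling.} Run two copies of the chain $\bs P$ from $\bs s$ and $\tilde{\bs s}$. At each step, couple the two transitions of each arm maximally, independently across arms. Let $D_j$ be the number of arms whose states differ after $j$ steps. By Lemma~\ref{lem:swap}, the copies then visit different rows in at most $2D_j$ arms. Using $\TV\le h$, Cauchy--Schwarz and Lemma~\ref{lem:overlap}.1, the conditional mean of $D_{j+1}$ is at most $\sqrt{2D_j\cdot2\ell}$. Hence $\EXP D_{j+1}\le\sqrt{4\ell\,\EXP D_j}$, and by induction $\EXP D_j\le4\ell D_0^{2^{-j}}$. Since $\OSC(\bs r)\le2$,
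\[
|\bs P^j\bs r(\bs s)-\bs P^j\bs r(\tilde{\bs s})|\le8\ell D_0^{2^{-j}}.
\]
Take first $D_0=1$, and then $D_0\le n$ together with $n^{2^{-j_0}}\le2$. This gives
\begin{equation}\label{eq:iter}
\OSC(\bs P^j\bs r)\le8\ell\quad(j\ge0),\qquad\SPAN(\bs P^{j_0}\bs r)\le16\ell.
\end{equation}
Define
\[
\bs U=(\bs r-\bs Z)+\sum_{j=1}^{j_0-1}\bs P^j\bs r,\qquad\bs W=\bs V-\bs Z-\bs U.
\]

\emph{Step 2: bounds on $\bs U$.} Let $\bs S$ have any product law. Let $\mathcal B_i$ be the event that arm $i$ is active in $\bs S$ or in $\bs S^{(i)}$. These two vectors have the same law, so $\sum_i\PR(\mathcal B_i)\le2m$.

The function $\bs r-\bs Z$ is the sum of $r^i(s^i,1)-r^i(s^i,0)\in[-1,1]$ over the active arms. Changing coordinate $i$ replaces at most one term of this sum, and none if arm $i$ stays passive. So $\OSC(\bs r-\bs Z)\le2$, and Efron--Stein gives $\sigma^2(\bs r-\bs Z)\le4m$.

Now let $f$ be any function. By Lemma~\ref{lem:swap} and~\eqref{eq:prod}, the difference $|\bs Pf(\bs S)-\bs Pf(\bs S^{(i)})|$ is at most $2\OSC(f)$ on $\mathcal B_i$, and at most $\rho_i\OSC(f)$ off $\mathcal B_i$. Efron--Stein and Lemma~\ref{lem:overlap}.2 give
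\[
\sigma^2(\bs Pf)\le\tfrac12\OSC(f)^2\Bigl(8m+\sum_i\rho_i^2\Bigr)\le(5m+\ell)\OSC(f)^2.
\]
Apply this to $f=\bs P^{j-1}\bs r$, use~\eqref{eq:iter}, and sum over the $j_0$ terms of $\bs U$. Both bounds on $\bs U$ follow.

\emph{Step 3: bounds on $\bs W$.} By~\eqref{eq:bellman}, $\bs W-\bs P\bs W=\bs P^{j_0}\bs r-J$. The left side is nonnegative at a maximizer of $\bs W$ and nonpositive at a minimizer. Its sup norm is therefore at most its span, which is at most $16\ell$. Finally, $\SPAN(\bs W)\le16\ell+\SPAN(\bs P\bs W)\le16\ell+\lambda^*\SPAN(\bs W)$.
\end{proof}

\subsection{Regret decomposition}
Fix $T$. Let $K$ be the number of episodes started by time $T$. Truncate the last one by setting $t_{K+1}=T+1$, and let $L$ be the largest episode length. These numbers are deterministic. From $c(K-1)^2/2\le T$ and $L\le\min\{T,1+cK\}$ we get
\begin{equation}\label{eq:KL}
K-1\le\sqrt{2T/c},\qquad L\le1+\min\{T,c\}+\sqrt{2cT}\le1+3\sqrt{cT}.
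\end{equation}

In sums over $t$, the letter $k$ denotes the episode containing $t$. The subscripts $k$ and $\star$ abbreviate $\theta_k$ and $\theta_\star$. Let $\mathcal H_k$ be generated by $\bs S_1,\dots,\bs S_{t_k}$ and $\theta_1,\dots,\theta_{k-1}$. Let $\mathcal F_t$ be generated by $\theta_\star$, $\bs S_1,\dots,\bs S_t$ and $\theta_1,\dots,\theta_k$. Given $\mathcal F_t$, the state $\bs S_{t+1}$ has law $\bs P_\star(\bs X_t)$. We also use the basic property of posterior sampling~\cite{RVR}:
\begin{equation}\label{eq:TS}
\text{given $\mathcal H_k$, the parameters $\theta_k$ and $\theta_\star$ have the same law.}
\end{equation}

For a family $\bs F=(\bs F_\theta)_{\theta\in\Theta}$ of functions of the joint state, define
\[
\REG[\bs F]=\sum_{t=1}^T\EXP\bigl[\bs P_k(\bs X_t)\bs F_k-\bs F_k(\bs S_t)\bigr].
\]
By~\eqref{eq:TS}, $\EXP J_k=\EXP J_\star$. The schedule is deterministic, so~\eqref{eq:bellman} gives $\REG(T)=\REG[\bs V]$. Under Assumption~\ref{as:erg}, Lemma~\ref{lem:split} then yields
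\begin{equation}\label{eq:decomp}
\REG(T)=\underbrace{\REG[\bs Z]}_{\text{passive rewards}}+\underbrace{\REG[\bs U]}_{\text{short-term effects}}+\underbrace{\REG[\bs W]}_{\text{long-term effects}}.
\end{equation}

\subsection{Bounding individual terms}
\begin{lemma}\label{lem:terms}
There is a number $Q$ with $n\le Q\lesssim\Gamma\Sb\Lambda^2$ for which the following hold.
\begin{enumerate}
\item Under Assumption~\ref{as:erg},
\[
\REG[\bs Z]\lesssim\sqrt{(m+\ell)TQ}+Q+\Sb L.
\]
\item Suppose that $\OSC(\bs F_\theta)\le b$, $\sigma(\bs F_\theta)\le\sigma_0$ and $|\bs P_\theta(\bs x)\bs F_\theta-\bs P_\theta(\tilde{\bs x})\bs F_\theta|\le\gamma$ for all $\theta$ and all feasible $\bs x,\tilde{\bs x}$. Then
\[
\REG[\bs F]\lesssim\sigma_0\sqrt{TQ}+\gamma(K-1)+b\Sb L.
\]
\item Suppose that $\|\bs P_\theta\bs F_\theta-\bs F_\theta\|_\infty\le b$ and $\SPAN(\bs F_\theta)\le H$ for all $\theta$. Then
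\[
\REG[\bs F]\lesssim\sqrt{bHTQ}+H(K-1)+b\Lambda\Sb L.
\]
\end{enumerate}
\end{lemma}
The proof is in the Appendix. Parts 2 and 3 do not use Assumption~\ref{as:erg}.

\subsection{Obtaining the final bounds}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging the names of the two actions and reversing the ranking turns a priority policy with $m$ activations into one with $n-m$ activations. This changes neither the algorithm nor $\bs P_\theta$, $\bs r_\theta$ and $\bs V_\theta$. Our lemmas hold for all priority policies and all rewards in $[0,1]$, so we may assume $m=\bar m$.

Apply the three parts of Lemma~\ref{lem:terms} to the three terms of~\eqref{eq:decomp}, with the constants from Lemma~\ref{lem:split}. For $\bs U$ we have $\sigma_0=8\kappa\sqrt{5m+\ell}$. By Lemma~\ref{lem:overlap}.3 and Lemma~\ref{lem:mean}.2 in the Appendix, we may take $\gamma=3\sigma_0\sqrt{6m+2\ell}\lesssim\kappa(m+\ell)$. Since $\ell\le\min\{\tau,\kappa\}$,
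\begin{equation}\label{eq:total}
\REG(T)\lesssim\kappa\Bigl(\sqrt{(m+\tau)TQ}+(m+\tau)(K-1)+\Lambda\Sb L\Bigr)+Q.
\end{equation}
With $c=(m+\tau)/\Sb$, \eqref{eq:KL} gives $(m+\tau)(K-1)\le\sqrt{2(m+\tau)\Sb T}$ and $\Sb L\le\Sb+3\sqrt{(m+\tau)\Sb T}$. Substituting these and $Q\lesssim\Gamma\Sb\Lambda^2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Efron--Stein gives $\sigma(\bs V_\theta)\le b\sqrt n$, and $\SPAN(\bs V_\theta)\le bn$. Apply Lemma~\ref{lem:terms}.2 to $\bs F=\bs V$ with $\sigma_0=b\sqrt n$ and $\gamma=bn$, and use~\eqref{eq:KL} with $c=n/\Sb$.
\end{proof}

\section{Examples and the Lower Bound}\label{sec:examples}
We prove Theorem~\ref{thm:lower} with two environments. The first forces regret of order $\sqrt{mn\mathsf ST}$, and the second regret of order $\sqrt{\tau n\mathsf ST}$. Until Sec.~\ref{sec:lowerfinal} we assume $m\le n/2$.

\subsection{A common construction}
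Let $\mathsf C=\mathsf S/2$. There are $n'$ \emph{candidate} arms. The state of a candidate is a pair $(z,y)$, made of a context $z\in\{1,\dots,\mathsf C\}$ and a bit $y$. Contexts are drawn uniformly and independently at every time, and all bits start at $0$. The unknown parameters $\theta^i_z$ are independent Bernoulli$(p)$ variables.

Certain activations of arm $i$ in context $z$ will be called \emph{probes} of $(i,z)$. After a probe, the next bit of the arm is $1$ with probability $\delta(1+\varepsilon\theta^i_z)$, where $\delta\le1/2$ and $\varepsilon\le1/16$. No other transition depends on $\theta$. A probe is \emph{good} if $\theta^i_z=1$. For a given algorithm, let $B$ and $G$ be the expected numbers of probes and of good probes up to time $T$.

\begin{lemma}\label{lem:probe}
Every algorithm satisfies $G\le pB+p\varepsilon T\sqrt{2\delta n'B/\mathsf C}$.
\end{lemma}
\begin{proof}
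Fix $(i,z)$ and let $N$ count its probes. Let $\PR_j$ and $\EXP_j$ denote conditioning on $\theta^i_z=j$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so
\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(\delta(1+\varepsilon))\bigr)\le4\delta\varepsilon^2,
\end{equation}
and the same bound holds with the arguments reversed.

Consider the other parameters, the randomness of the algorithm, and all observations up to time $t$ except the context of arm $i$ at time $t$. By the chain rule, the divergence of their joint law under $\PR_0$ from that under $\PR_1$ is at most $4\delta\varepsilon^2\EXP_0N$. The omitted context is independent of them, and a probe of $(i,z)$ at time $t$ requires it to equal $z$. By Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$, the probabilities of such a probe under $\PR_1$ and $\PR_0$ differ by at most $\mathsf C^{-1}\varepsilon\sqrt{2\delta\EXP_0N}$. Sum over $t$ and use $(1-p)\EXP_0N\le\EXP N$:
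\[
\EXP[\theta^i_zN]=p\,\EXP N+p(1-p)(\EXP_1N-\EXP_0N)\le p\,\EXP N+\frac{p\varepsilon T}{\mathsf C}\sqrt{2\delta\,\EXP N}.
\]
Now sum over the $n'\mathsf C$ pairs and apply Cauchy--Schwarz.
\end{proof}

In both environments $\Gamma=2$. Assumption~\ref{as:bellman} will follow from Assumption~\ref{as:erg}, because $\bs P_\theta$ is then a contraction in the span seminorm.

\subsection{Environment A}
All $n$ arms are candidates. An arm earns $y$ under either action. Every activation is a probe, and the next bit of a passive arm is uniform. Take
\[
\delta=\frac12,\qquad p=\frac m{2n}\le\frac14,\qquad\varepsilon=\frac1{16}\sqrt{\frac{n\mathsf C}{mT}}.
\]

\emph{Assumptions.} At price $\lambda$, the function $y+(\varepsilon\theta^i_z/2-\lambda)_+$ solves the optimality equation of arm $i$, and the advantage of activation is $\varepsilon\theta^i_z/2-\lambda$. So the arm is indexable, with index $\varepsilon\theta^i_z/2$. Any two laws of the next joint state differ in at most $2m$ bits. By~\eqref{eq:kl} and Pinsker's inequality, the ergodicity coefficient is at most $\varepsilon\sqrt{2m}\le\sqrt2/16<\lambda^*$.

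\emph{Regret.} Let $Y$ be binomial$(n,p)$, so that $\EXP Y=m/2$ and $\EXP Y^2\le3m^2/4$. The Whittle index policy makes as many good probes as possible at each time. Since $\min\{m,Y\}\ge Y-Y^2/(4m)$,
\[
\EXP J_\star=\frac n2+\frac\varepsilon2\,\EXP\min\{m,Y\}\ge\frac n2+\frac\varepsilon2\cdot\frac{5m}{16}.
\]
The initial bits are $0$, so any algorithm earns at most $nT/2+\varepsilon G/2$ in expectation. Here $B=mT$, and Lemma~\ref{lem:probe} gives $G\le mT/4+mT/32$. Therefore
\begin{equation}\label{eq:lowA}
\REG(T)\ge\frac{\varepsilon mT}{64}=2^{-10}\sqrt{mn\mathsf CT}.
\end{equation}

\subsection{Environment B}
There are $m-1$ known arms, which earn $1$ when active and $0$ when passive, and whose next state is always uniform. Their index is $1$. The other $n'=n-m+1\ge\max\{2,n/2\}$ arms are candidates with reward $ay/2$. Activating a candidate with $y=0$ is a probe. An active candidate with $y=1$ keeps its bit with probability $1-\delta$. The bit of a passive candidate is reset to $0$. Take
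\[
\delta=\frac1\tau\le\frac13,\qquad p=\frac1{2n'}\le\frac14,\qquad\varepsilon=\frac1{16}\sqrt{\frac{\tau n'\mathsf C}T}.
\]

\emph{Assumptions.} Fix a candidate $i$ and put $\delta_z=\delta(1+\varepsilon\theta^i_z)$. For a relative value function $v$ at price $\lambda$, let $d=\AVG_z\,(v(z,1)-v(z,0))$. The advantage of activation is $\frac12-\lambda+(1-\delta)d$ in state $(z,1)$, and $\delta_zd-\lambda$ in state $(z,0)$. The optimality equation reduces to
\[
d-\bigl(\tfrac12-\lambda+(1-\delta)d\bigr)_++\AVG_z\,(\delta_zd-\lambda)_+=0.
\]
The left side increases in $d$ with slope at least $\delta$, so there is a unique root $d(\lambda)$, and it is continuous in $\lambda$. For $\lambda\ge\frac12$ the root is $0$. For $\lambda<\frac12$ the left side is negative at $d=0$, so $d(\lambda)>0$ and the equation becomes
\begin{equation}\label{eq:d}
\delta d+\AVG_z\,\max\{\delta_zd,\lambda\}=\tfrac12.
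\end{equation}
Thus $d(\lambda)$ is nonincreasing, both advantages are strictly decreasing in $\lambda$, and the arm is indexable. The states $(z,1)$ have index $\frac12$, and the states $(z,0)$ have smaller indices. At $\lambda=\frac14$, \eqref{eq:d} forces $\delta d\le\frac14<\delta(1+\varepsilon)d$. So the index of $(z,0)$ exceeds $\frac14$ exactly when $\theta^i_z=1$.

The Whittle index policy therefore activates the known arms and one candidate. It picks a candidate with bit $1$ if there is one, and otherwise makes a good probe if it can. From any joint state, all candidate bits become $0$ with probability at least $\min\{\delta,1-\delta(1+\varepsilon)\}=\delta$. The rest of the next state is uniform and independent of these bits. Hence the ergodicity coefficient is at most $1-\delta=\lambda^*$.

\emph{Regret.} Let $\pi_\theta$ be the probability, over the contexts, that some candidate $i$ has a context $z$ with $\theta^i_z=1$. Then $\EXP\pi_\star=1-(1-p)^{n'}\ge1-e^{-1/2}$. Under the Whittle index policy, the indicator that some candidate has bit $1$ is a two-state Markov chain. It moves up with probability $\delta(1+\varepsilon\pi_\theta)$ and down with probability $\delta$. So the policy probes a fraction $1/(2+\varepsilon\pi_\theta)$ of the time, and
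\[
T\,\EXP J_\star=\Bigl(m-\frac12\Bigr)T-\frac{B_0}2,\qquad
B_0:=\EXP\frac T{2+\varepsilon\pi_\star}\le\frac T2-\frac{\varepsilon T\,\EXP\pi_\star}{2(2+\varepsilon)}\le\frac T2-\frac{3\varepsilon T}{32}.
\]

For an arbitrary algorithm, let $B_1$ be the expected number of activations of candidates with bit $1$. Some candidate is active at every time, so $B+B_1\ge T$. The expected reward is $mT-B-B_1/2\le(m-\frac12)T-B/2$. Hence $\REG(T)\ge(B-B_0)/2$.

A bit can equal $1$ only if the arm was active at the previous time. This gives $B_1\le\delta(B+\varepsilon G)+(1-\delta)B_1$, that is, $B_1\le B+\varepsilon G$. Consequently $B\ge T/2-\varepsilon G/2$. If $B\le T/2$, Lemma~\ref{lem:probe} gives $G\le T/8+T/32$. So in all cases $B\ge T/2-5\varepsilon T/64$, and
\begin{equation}\label{eq:lowB}
\REG(T)\ge\frac{\varepsilon T}{128}=2^{-11}\sqrt{\tau n'\mathsf CT}.
\end{equation}

\subsection{Obtaining the lower bound}\label{sec:lowerfinal}
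\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The condition $T\ge\tau n\mathsf S$ ensures $\varepsilon\le1/16$ in both environments. Let $m\le n/2$. Use~\eqref{eq:lowA} if $m\ge\tau$, and~\eqref{eq:lowB} otherwise. The claim follows from $\max\{m,\tau\}\ge(m+\tau)/2$, $n'\ge n/2$ and $\mathsf C=\mathsf S/2$.

If $m>n/2$, build the environment for $n-m$ activations and exchange the names of the actions. All advantages above are strictly monotone in $\lambda$, so the new arms are indexable and their indices are the negatives of the old ones. The Whittle index policy is the same up to tie-breaking, which the calculations did not use.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{A relaxation of Assumption~\ref{as:erg}}
Assumption~\ref{as:erg} concerns the joint chain, and $\tau$ may grow quickly with $n$. Lemma~\ref{lem:overlap}.1 shows that $\tau$ stays bounded only if, for most arms, the rows used in any two joint states are close. If each arm can always reach a distinguished state with probability $\varepsilon$, one obtains $\tau\le\varepsilon^{-n}$, rather than the value $1/\varepsilon$ suggested in~\cite[Sec.~III-A]{AM}. The improvement from $\tau$ to $\sqrt\tau$ is therefore important, as are bounds that avoid $\tau$ altogether.

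\begin{theorem}\label{thm:span}
Under Assumptions~\ref{as:index} and~\ref{as:bellman}, let $H>0$ satisfy $\SPAN(\bs V_\theta)\le H$ for all $\theta$. Then \texttt{RB-TSSE} with $c=H/(\alpha\Sb)$ satisfies
\[
\REG(T)\lesssim\Lambda\bigl(\sqrt{\alpha H\Gamma\Sb T}+\alpha\Sb\bigr).
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:bellman}, $\|\bs P_\theta\bs V_\theta-\bs V_\theta\|_\infty\le\alpha$. Apply Lemma~\ref{lem:terms}.3 to $\bs F=\bs V$ and use~\eqref{eq:KL}.
\end{proof}

The relaxation in~\cite[Sec.~VI-A]{AM} asks only that some power $\bs P_\theta^{\tau^*}$ have ergodicity coefficient at most $\lambda^*$. Iterating~\eqref{eq:bellman} $\tau^*$ times shows that one may then take $H=\alpha\tau^*\tau$. Theorem~\ref{thm:span} gives the leading term $\tO(\alpha\sqrt{\tau^*\tau\Gamma\Sb T})$, which grows as $n^{1.5}$ instead of $n^2$ in Model~A.

\subsection{A sufficient condition for Assumption~\ref{as:lip}}
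Suppose that any two rows of the same arm have next-state laws within total variation distance $\lambda_0<1/2$. The ergodicity coefficient is then at most $1-(1-\lambda_0)^n$, so Assumption~\ref{as:bellman} holds. Lemma~\ref{lem:swap} and~\eqref{eq:prod} give $\OSC(\bs P_\theta f)\le2\lambda_0\OSC(f)$. By~\eqref{eq:bellman}, Assumption~\ref{as:lip} holds with $b=2/(1-2\lambda_0)$.

This condition is checked one arm at a time. Unlike the condition in~\cite[Sec.~VI-B]{AM}, it does not require the Whittle index policy to be optimal. Environment~A satisfies it with $\lambda_0\le1/32$. Taking $m=\lfloor n/2\rfloor$ in~\eqref{eq:lowA} shows that the rate $n\sqrt T$ in Theorem~\ref{thm:lip} cannot be improved.

\subsection{Regret with respect to the optimal policy}
An optimal policy earns at least $J_\theta$, so Theorem~\ref{thm:lower} also holds for regret against the optimal policy. The proofs of Theorems~\ref{thm:lip} and~\ref{thm:span} do not use the priority structure. They remain valid if $\bs\mu_\theta$ is replaced by an optimal policy in the algorithm, the benchmark and the assumptions. The proof of Theorem~\ref{thm:main} does use this structure.

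\section{Conclusion}\label{sec:conclusion}
Under the assumptions of~\cite{AM}, the regret of learning the Whittle index policy for arms of bounded size is $\tilde\Theta\bigl(\sqrt{(\bar m+\tau)nT}\bigr)$, and Thompson sampling with scheduled episodes attains it.

Three questions remain open. First, for large arms our bounds differ by a factor $\sqrt\Gamma\le\sqrt{\mathsf S}$. The corresponding factor was recently removed for posterior sampling with optimal planning in finite-horizon tabular MDPs~\cite{GH}, but we have not removed it for index policies. Second, Environment~A uses passive rewards, so within Model~B we have shown optimality only when $m\le n/2$ and $m=\mathcal O(\tau)$. Third, we do not know whether \texttt{RB-TSDE}, with its original stopping rule, attains the same rate.

\appendix[Proof of Lemma~\ref{lem:terms}]

\subsection{Some preliminary results}
Part 1 of the next lemma is a version of \cite[Lemma 1]{WKS}.

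\begin{lemma}\label{lem:mean}
Let $p,q$ be distributions and $f$ a function on a finite set.
\begin{enumerate}
\item $|pf-qf|\le2h(p,q)\sqrt{\VAR_pf}+h^2(p,q)\SPAN(f)$.
\item If $p$ and $q$ are products, then $|pf-qf|\le3\sigma(f)\bigl(\sum_ih^2(p^i,q^i)\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Multiply the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ by $f-pf$ and sum. Apply Cauchy--Schwarz to the first term and $|f-pf|\le\SPAN(f)$ to the second.

2) The unit vectors $\sqrt{p^i}$ and $\sqrt{q^i}$ are joined by a great-circle arc in the nonnegative orthant. Its length $\varphi_i\le\pi/2$ satisfies $h(p^i,q^i)=2\sin(\varphi_i/2)\ge\frac23\varphi_i$. Cut each arc into $N$ equal pieces. Squaring the division points gives product distributions $p=p_0,p_1,\dots,p_N=q$, and $h(p_{j-1},p_j)\le\|\varphi\|_2/N$ by~\eqref{eq:prod}. Part~1 gives $|pf-qf|\le2\sigma(f)\|\varphi\|_2+\SPAN(f)\|\varphi\|_2^2/N$. Let $N\to\infty$.
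\end{proof}

Let $N_k(x)$ be the number of visits to row $x$ before time $t_k$. Put
\[
A=2\Sb nT(\Gamma T+1)^\Gamma,\qquad\beta=4+8\log A,\qquad\omega_k(x)=\frac\beta{1\vee N_k(x)},\qquad Q=2\Sb\beta(1+\log_2T)+4.
\]
Since $\Gamma,n\le\Sb$, we have $\beta\lesssim\Gamma\Lambda$ and $n\le Q\lesssim\Gamma\Sb\Lambda^2$. Write $\eta_k(x)=h(P_k(x),P_\star(x))$.

\begin{lemma}\label{lem:conf}
For each $k\le K$ there are $\mathcal H_k$-measurable distributions $\hat P_k(x)$ such that the event
\[
\mathcal E_k=\bigl\{h^2(P_\theta(x),\hat P_k(x))\le\omega_k(x)/4\ \text{ for all rows $x$ and }\theta\in\{\theta_\star,\theta_k\}\bigr\}
\]
has probability at least $1-2/(nT)$. On $\mathcal E_k$ we have $\eta_k^2(x)\le\omega_k(x)$ for all $x$.
\end{lemma}
\begin{proof}
Fix $x$, and let $\psi_1,\dots,\psi_\Gamma$ be as in the definition of $\Gamma$. Let $\mathcal N_x$ consist of the distributions $\sum_jv_j\psi_j/\sum_jv_j$, where $v\in\{0,\dots,\Gamma T\}^\Gamma$ is nonzero. Write $p=P_\star(x)=\sum_ju_j\psi_j$. The choice $v_j=\lceil\Gamma Tu_j\rceil$ gives an element of $\mathcal N_x$ that is pointwise at least $p/(1+1/T)$.

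Let $Y_1,Y_2,\dots$ be the states observed after successive visits to $x$, and let $N=N_k(x)$. Let $\hat q=\hat P_k(x)$ maximize $\prod_{j\le N}q(Y_j)$ over $q\in\mathcal N_x$. Since $N\le T$,
\begin{equation}\label{eq:mle}
\prod_{j\le N}\hat q(Y_j)/p(Y_j)\ge(1+1/T)^{-N}\ge e^{-1}.
\end{equation}
For fixed $q\in\mathcal N_x$, consider the product of the factors $e^{h^2(p,q)/2}\sqrt{q(Y_j)/p(Y_j)}$ over the visits to $x$ before time $t$. It is a nonnegative $(\mathcal F_t)$-supermartingale starting at $1$, because $\sum_y\sqrt{p(y)q(y)}=1-h^2(p,q)/2$. By Ville's maximal inequality, it ever exceeds $A$ with probability at most $1/A$.

Take a union bound over $x$ and $q$. With probability at least $1-1/(nT)$, none of these products exceeds $A$. Then~\eqref{eq:mle} gives $Nh^2(p,\hat q)\le1+2\log A=\beta/4$ for every row. If $N=0$, use $h^2\le2\le\beta/4$. By~\eqref{eq:TS}, the same inequalities hold for $\theta_k$ with the same probability. The last claim is the triangle inequality.
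\end{proof}

Call a row $x$ \emph{mature} in episode $k$ if $N_k(x)\ge L$, and call a pair $(t,i)$ mature if $X^i_t$ is mature in the episode containing $t$. Call a time $t$ \emph{regular} if every row $x$ is visited at most $1\vee N_k(x)$ times during $t_k,\dots,t$. Regularity of $t$ is $\mathcal F_t$-measurable, and the regular times form an initial segment of each episode.

\begin{lemma}\label{lem:count}
At most $4\Sb L$ pairs $(t,i)$ are not mature, and at most $2\Sb L\log_2T$ times are not regular. Let $\mathcal I$ be the set of pairs $(t,i)$ such that the pair is mature or $t$ is regular. Then
\begin{equation}\label{eq:Q}
\sum_{(t,i)\in\mathcal I}\omega_k(X^i_t)\le Q-4,\qquad\EXP\sum_{(t,i)\in\mathcal I}\eta_k^2(X^i_t)\le Q.
\end{equation}
\end{lemma}
\begin{proof}
A row receives at most $2L$ visits in the episodes that start with its count below $L$. This proves the first claim. If episode $k$ contains an irregular time, some row has $N_{k+1}(x)\ge2(1\vee N_k(x))$. This happens at most $\log_2T$ times per row, which proves the second claim.

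In episode $k$, row $x$ accounts for at most $\min\{N_{k+1}(x)-N_k(x),\,1\vee N_k(x)\}$ pairs of $\mathcal I$. Its contribution to the first sum is at most $\beta$ in the episode of its first visit. In later episodes it is at most $\beta\log_2(N_{k+1}(x)/N_k(x))$, since $\min\{u,1\}\le\log_2(1+u)$ for $u\ge0$. Summing over episodes and rows gives the first inequality. The second follows from Lemma~\ref{lem:conf}, since the events $\mathcal E_k^c$ contribute at most $nT\cdot2\cdot2/(nT)=4$.
\end{proof}

\subsection{Bound on the passive rewards (Lemma~\ref{lem:terms}.1)}
For a row $x$ of arm $i$, let $e_k(x)=(P_k(x)-P_\star(x))\,r^i(\cdot,0)$. Then $|e_k(x)|\le\min\{1,\eta_k(x)\}$. Let $\tilde e_k$ and $\tilde\omega_k$ equal $e_k$ and $\omega_k$ on mature rows, and $0$ on the others. Since $\bs Z$ does not depend on $\theta$, its values telescope over the whole horizon:
\begin{equation}\label{eq:Z1}
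\REG[\bs Z]=\EXP[\bs Z(\bs S_{T+1})-\bs Z(\bs S_1)]+\EXP\sum_{t,i}e_k(X^i_t)\le n+4\Sb L+\EXP\sum_{t,i}\tilde e_k(X^i_t).
\end{equation}

\emph{Step 1: centering.} Let $\mathcal G_t=\mathcal F_{t-1}$ if $t>t_k$, and $\mathcal G_t=\mathcal F_t$ if $t=t_k$. In both cases $\mathcal G_t$ contains $\mathcal H_k$ and determines $\tilde e_k$. Let $\nu^i_t$ be the law of $X^i_t$ given $\mathcal G_t$, and let $\bar\nu^i_t=\EXP[\nu^i_t\mid\mathcal H_k]$. By~\eqref{eq:TS}, $\EXP[\tilde e_k(x)\mid\mathcal H_k]=0$. Therefore
\[
\EXP\sum_{t,i}\tilde e_k(X^i_t)=\EXP\sum_{t,i,x}\bigl(\nu^i_t(x)-\bar\nu^i_t(x)\bigr)\tilde e_k(x)\le4+\EXP\sum_{t,i,x}\bigl|\nu^i_t(x)-\bar\nu^i_t(x)\bigr|\sqrt{\tilde\omega_k(x)},
\]
where the constant $4$ accounts for the events $\mathcal E_k^c$.

Put $\mathcal D=\EXP\sum_{t,i}h^2(\nu^i_t,\bar\nu^i_t)$. Since $\tilde\omega_k$ is $\mathcal H_k$-measurable, both $\nu^i_t\tilde\omega_k$ and $\bar\nu^i_t\tilde\omega_k$ have mean $\EXP\,\tilde\omega_k(X^i_t)$. Use $|u-v|\le|\sqrt u-\sqrt v|\sqrt{2(u+v)}$, Cauchy--Schwarz and~\eqref{eq:Q} to get
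\begin{equation}\label{eq:Z2}
\EXP\sum_{t,i}\tilde e_k(X^i_t)\le4+2\sqrt{\mathcal DQ}.
\end{equation}

\emph{Step 2: bounding $\mathcal D$.} Let $\xi^i$ be any $\mathcal H_k$-measurable distribution on the rows of arm $i$. By convexity, $h^2(\bar\nu^i_t,\xi^i)\le\EXP[h^2(\nu^i_t,\xi^i)\mid\mathcal H_k]$. The triangle inequality then gives
\begin{equation}\label{eq:center}
\EXP\,h^2(\nu^i_t,\bar\nu^i_t)\le4\,\EXP\,h^2(\nu^i_t,\xi^i).
\end{equation}
For a distribution $q$ on $\mathcal S^i$, let $q^\circ$ be the law of the passive row $(i,s,0)$ with $s\sim q$. Let $q^i_t$ be the state marginal of $\nu^i_t$. Exactly $m$ arms are active, and $h^2\le2\TV$, so
\begin{equation}\label{eq:passive}
\sum_ih^2\bigl(\nu^i_t,(q^i_t)^\circ\bigr)\le2\sum_i\PR(A^i_t=1\mid\mathcal G_t)=2m.
\end{equation}
There are three kinds of times.
\begin{itemize}
\item The times $t\le2L$ contribute at most $4nL$ to $\mathcal D$ in total.
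\item If $t=t_k$, then $q^i_t$ is the point mass at $S^i_t$, which is $\mathcal H_k$-measurable. Taking $\xi^i=(q^i_t)^\circ$ shows that this time contributes at most $8m$.
\item Otherwise $q^i_t=P_\star(X^i_{t-1})$ and $t_k-1\ge t-L\ge t/2$. We have $\sum_{u<t_k}\sum_i1/N_k(X^i_u)\le2\Sb$. So there is an $\mathcal H_k$-measurable time $u<t_k$ with $\sum_i\omega_k(X^i_u)\le4\beta\Sb/t$. Take $\xi^i=\hat P_k(X^i_u)^\circ$, and pass from $\nu^i_t$ to $\xi^i$ through $P_\star(X^i_{t-1})^\circ$ and $P_\star(X^i_u)^\circ$. The three steps are bounded by~\eqref{eq:passive}, Lemma~\ref{lem:overlap}.3 for $\theta_\star$, and Lemma~\ref{lem:conf}, respectively:
\[
\EXP\sum_ih^2(\nu^i_t,\xi^i)\le3\Bigl(2m+(6m+2\ell)+\frac{\beta\Sb}t+\frac4T\Bigr).
\]
\end{itemize}
Summing over $t$ and using~\eqref{eq:center}, we get $\mathcal D\lesssim(m+\ell)T+Q+nL$. Substitute this in~\eqref{eq:Z2} and~\eqref{eq:Z1}, and use $\sqrt{nLQ}\le\Sb L+Q$. \qed

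\subsection{Bound on the short-term effects (Lemma~\ref{lem:terms}.2)}
Let $\Delta_t=\bigl(\bs P_k(\bs X_t)-\bs P_\star(\bs X_t)\bigr)\bs F_k$. Since $\EXP[\bs F_k(\bs S_{t+1})\mid\mathcal F_t]=\bs P_\star(\bs X_t)\bs F_k$, episode $k$ contributes
\[
\EXP\bigl[\bs P_k(\bs X_{t_{k+1}-1})\bs F_k-\bs F_k(\bs S_{t_k})\bigr]+\sum_{t=t_k}^{t_{k+1}-2}\EXP\Delta_t
\]
to $\REG[\bs F]$. For $k=1$, the first term is at most $nb\le b\Sb L$. For $k\ge2$, two applications of~\eqref{eq:TS} give
\[
\EXP\,\bs F_k(\bs S_{t_k})=\EXP\,\bs F_\star(\bs S_{t_k})=\EXP\,\bs P_\star(\bs X_{t_k-1})\bs F_\star=\EXP\,\bs P_k(\bs X_{t_k-1})\bs F_k,
\]
so the first term is at most $\gamma$.

To bound $\Delta_t$, change $\bs P_k(\bs X_t)$ into $\bs P_\star(\bs X_t)$ in two stages. Change the factors that are not mature using~\eqref{eq:prod}, and then the mature factors using Lemma~\ref{lem:mean}.2:
\[
|\Delta_t|\le b\,\#\{i:(t,i)\text{ is not mature}\}+3\sigma_0\Bigl(\sum_{i:\,(t,i)\text{ mature}}\eta_k^2(X^i_t)\Bigr)^{1/2}.
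\]
By Lemma~\ref{lem:count} and Cauchy--Schwarz, $\sum_t\EXP|\Delta_t|\le4b\Sb L+3\sigma_0\sqrt{TQ}$. \qed

\subsection{Bound on the long-term effects (Lemma~\ref{lem:terms}.3)}
Adding a constant to each $\bs F_\theta$, we may assume $0\le\bs F_\theta\le H$. Let $I_t$ be the indicator that $t$ is regular. With $\Delta_t$ as above, put
\[
M=\EXP\sum_tI_t|\Delta_t|,\qquad\Sigma=\EXP\sum_tI_t\VAR_{\bs P_\star(\bs X_t)}(\bs F_k).
\]
The indicator $I_t$ is $\mathcal F_t$-measurable and selects an initial segment of each episode. So for the powers $j=1,2$,
\begin{equation}\label{eq:tele}
\EXP\sum_tI_t\bigl[\bs P_\star(\bs X_t)\bs F_k^j-\bs F_k^j(\bs S_t)\bigr]=\EXP\sum_tI_t\bigl[\bs F_k^j(\bs S_{t+1})-\bs F_k^j(\bs S_t)\bigr]\le KH^j.
\end{equation}
Each irregular time contributes at most $b$ to $\REG[\bs F]$. Lemma~\ref{lem:count} and the case $j=1$ give
\begin{equation}\label{eq:W1}
\REG[\bs F]\le2b\Sb L\log_2T+KH+M.
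\end{equation}

Next, $|\bs F_k(\bs S_t)-\bs P_\star(\bs X_t)\bs F_k|\le b+|\Delta_t|$. Hence
\[
\VAR_{\bs P_\star(\bs X_t)}(\bs F_k)\le\bs P_\star(\bs X_t)\bs F_k^2-\bs F_k^2(\bs S_t)+2H(b+|\Delta_t|).
\]
The case $j=2$ of~\eqref{eq:tele} now gives $\Sigma\le2bHT+H(KH+2M)$. By Lemma~\ref{lem:mean}.1, \eqref{eq:prod}, \eqref{eq:Q} and Cauchy--Schwarz,
\[
M\le2\sqrt{\Sigma Q}+HQ\le2\sqrt{2bHTQ}+\tfrac14(KH+2M)+5HQ,
\]
where the last step uses $2\sqrt{uv}\le u/4+4v$. Solve for $M$ and substitute in~\eqref{eq:W1}. Since $KH\le H(K-1)+HQ$,
\[
\REG[\bs F]\lesssim\sqrt{bHTQ}+HQ+H(K-1)+b\Lambda\Sb L.
\]
If $HQ\le bT$, then $HQ\le\sqrt{bHTQ}$ and the claim follows. Otherwise the trivial bound gives $\REG[\bs F]\le bT\le\sqrt{bHTQ}$. \qed

\end{document}
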